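# How Much of the World Must a Learner See to Learn a World Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen and Chen (2025) proved that a multi-task learner with a *low-degree bias* recovers $d$ Boolean latent variables, provided that all $2^d$ latent states occur in training. We determine how far this assumption can be weakened. For tasks of fixed degree $k$, let $D_k=\sum_{i\le k}\binom di$. No choice of $D_k$ states identifies the latents, whatever the number of tasks. In contrast, any $D_k+O(d^{k-1})$ states identify them with high probability once their bits are perturbed by independent noise. Without noise, the original theorem survives the removal of any $d$ states and can fail after the removal of $d+1$. Our main tool extends a theorem of Odlyzko and of Kahn, Komlós and Szemerédi to every fixed degree: with high probability, every real polynomial of degree $k$ that is $\pm1$-valued on $D_k+O(d^{k-1})$ random points is $\pm1$-valued on the whole cube.

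## 1. Introduction

A person who understands a board game has seen very few of its positions. Can a learner likewise recover the variables that describe a world from a small fraction of its states?

Zhang et al. (2025) gave a framework in which this question is precise. Observations are an arbitrary injective function of $d$ latent bits. The learner fits many tasks through a shared representation and prefers polynomials of low degree. Their Theorem 4.8 shows that the representation then equals the latents up to signs and order. Its proof regards a representation as a permutation of the whole cube, so every latent state must be observed. On a subset of the cube, a representation may use codewords that the true latents leave free, and many more solutions compete.

The **goal** of this paper is to find how many states are needed. Our **main contributions** are:

1. In Sections 2 and 3, we formulate the problem for a finite training set. The latents may be strongly dependent, provided each bit carries a little independent noise.
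2. In Section 4.1, we prove a lower bound: $D_k$ states never suffice for tasks of degree $k$. For random states and a random observation map, the learner then merely returns affine functions of its input.
3. In Section 4.2, we prove that $D_k+O(d^{k-1})$ states suffice. The lower bound is therefore tight up to a factor $1+O(1/d)$. The proof rests on a swapping lemma for polynomials.
4. In Section 4.3, we show that randomness is essential. Exactly $d$ states may be removed adversarially from the original theorem.

## 2. Formulation of Learning World Models from a Sample

Let $\mathcal Z=\{\pm1\}^d$. A latent state $z$ is observed as $x=\psi(z)$, where $\psi:\mathcal Z\to\{\pm1\}^m$ is injective and unknown. Write $\chi_S(z)=\prod_{i\in S}z_i$ and $\mathcal F_k=\operatorname{span}\{\chi_S:|S|\le k\}$, so that $\dim\mathcal F_k=D_k$.

**Definition 2.1 (Training set and tasks).** A *training set* is a list $Z=(z^1,\dots,z^N)$ of latent states. A *task of degree $k$* is a random $h\in\mathcal F_k$, independent of $Z$ and $\psi$, whose coefficient vector has a density. The learner receives the inputs $x^a=\psi(z^a)$ and the labels $h_i(z^a)$ of $n$ tasks.

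Zhang et al. draw tasks uniformly from a finite-precision version of $\mathcal F_k$. Definition 2.1 is the infinite-precision counterpart. We keep their notion of recovery, with the training set as the support.

**Definition 2.2 (Recovery).** A *representation* $\Phi$ maps the training inputs to $\mathcal Z$. It *learns the world model up to* a class $\mathcal T$ if some $T\in\mathcal T$ satisfies $\Phi(x^a)=T(z^a)$ for all $a$.

Let $\mathcal T_k$ be the group of bijections $T$ of $\mathcal Z$ with $\mathcal F_k\circ T=\mathcal F_k$. Tasks of degree $k$ cannot resolve this ambiguity even with full support. Let $\tau_i$ be the map that keeps $z_i$ and replaces each other $z_j$ by $z_iz_j$.

**Lemma 2.3 (Symmetries).** *Let $1\le k\le d-2$. For odd $k$, the group $\mathcal T_k$ consists of the signed permutations $P$ of the coordinates. For even $k$, it consists of the maps $P$ and $P\circ\tau_i$.*

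**Definition 2.4 (Smoothness).** For $0<\eta\le1/2$, let $\nu_{w,\eta}$ be the law obtained by flipping each bit of $w\in\mathcal Z$ independently with probability $\eta$. A law is *$\eta$-smooth* if it is a mixture of the $\nu_{w,\eta}$. A training set is *$\eta$-smooth* if its states are independent and have $\eta$-smooth laws, which may differ.

This covers uniform samples, noisy samples from any distribution, and any fixed training set after perturbation.

## 3. Complexity Measures

For a list $Y=(y^1,\dots,y^N)$ of points of a cube, write $f(Y)=(f(y^a))_a\in\mathbb R^N$ and
$$V_j(Y)=\{f(Y):\deg f\le j\},\qquad \deg_Y(v)=\min\{j:v\in V_j(Y)\}.$$
The minimum of the empty set is $\infty$.

**Definition 3.1 (Realization degree).** With $X=\psi(Z)$ and $Y=\Phi(X)$, set
$$\widehat{\deg}(\Phi)=\sum_{j=1}^d\deg_X(\Phi_j(X))+\sum_{i=1}^n\deg_Y(h_i(Z)).$$
The first sum is the *encoder cost*, and the terms of the second are the *head degrees*. A *minimizer* is a representation of least realization degree.

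This is the objective of Zhang et al., with each polynomial required to fit only the training set. As $n$ grows, the head degrees dominate, which suggests the following notion.

**Definition 3.2 (Identifying set).** A training set $Z$ is *$k$-identifying* if every $Y\in\mathcal Z^N$ with $V_k(Z)\subseteq V_k(Y)$ equals $T(Z)$ for some $T\in\mathcal T_k$.

In words, only world models allow all tasks of degree $k$ to be solved by heads of degree at most $k$.

## 4. Theoretical Analysis

We first give the lower bound, then the matching upper bound, and finally the adversarial case. Statements about tasks hold almost surely over their coefficients. All proofs are in Appendix C.

### 4.1. Too Few States Prevent World Model Learning

Our first result applies however carefully the states are chosen.

**Theorem 4.1 (Lower bound).** *Let $1\le k\le d-2$, and let $Z$ consist of $N$ distinct states with $3\le N\le D_k$. Then $Z$ is not $k$-identifying. Moreover, some representation that does not learn the world model up to $\mathcal T_k$ has head degree at most that of the true latents on every task of degree at least $k$.*

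One might hope that the encoder cost breaks the tie correctly, or that recovery is at least approximate. The next result rules out both.

**Theorem 4.2 (No partial recovery).** *Fix $k\ge2$ and let $d\le N\le D_k$. Let the states be independent and uniform, and let $\psi$ be an independent uniformly random bijection of $\mathcal Z$. Take any $n>d$ tasks of degrees at least $k$. With probability $1-o(1)$ as $d\to\infty$, every minimizer $\Phi$ is affine in $x$ on the training set. Moreover, for every $j\in[d]$ and every affine probe $\ell$,*
$$\frac1N\sum_{a=1}^N\big(\ell(\Phi(x^a))-z^a_j\big)^2\ge1-\frac{16(d+1)}N.$$

The zero probe has error $1$. Thus at $N=D_k$, a linear probe explains only an $O(d^{1-k})$ fraction of the variance of any latent.

### 4.2. Slightly More States Suffice

The upper bound comes from a statement about real polynomials. Call $f$ *Boolean* if $f(z)=\pm1$ for every $z\in\mathcal Z$.

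**Theorem 4.3 (Boolean interpolation).** *Fix $k\ge1$ and $\eta\in(0,1/2]$. There are $C,c>0$ such that the following holds for large $d$. If $Z$ is $\eta$-smooth and*
$$N\ge D_k+Cd^{k-1},$$
*then with probability at least $1-e^{-cD_k}$:*

*(a) no nonzero $f\in\mathcal F_k$ vanishes on $Z$;*

*(b) every $f\in\mathcal F_k$ that is $\pm1$-valued on $Z$ is Boolean.*

On $D_k$ random points, every sign pattern can typically be interpolated. The theorem says that $O(D_k/d)$ further points eliminate all the non-Boolean interpolants at once. A uniform convergence argument would lose a constant factor in $N$. We avoid this loss by showing that each such interpolant is $\pm1$-valued only on a set of measure $e^{-\Omega(d)}$.

**Theorem 4.4 (World model learning from a sample).** *Let $Z$ be as in Theorem 4.3, and take more than $d\log_2N$ tasks of degree $k$.*

*(i) With probability at least $1-e^{-cD_k}$, the set $Z$ is $k$-identifying and, for every $\psi$, every minimizer learns the world model up to $\mathcal T_k$.*

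*(ii) Fix $L\ge k$ and add any number of tasks of other degrees. Suppose that all degrees are at most $L$, or that $N\le D_L$. For large $d$, the conclusion about minimizers holds with probability at least $1-e^{-c'd}$, where $c'=c'(L,\eta)>0$.*

We make three remarks.

- **The transition is all or nothing.** In the setting of Theorem 4.2, increasing $N$ from $D_k$ by a factor $1+O(1/d)$ takes the learner from no linear recovery to exact recovery up to $\mathcal T_k$.
- **The second-order term is optimal at this confidence.** Take $N=D_k+\Delta$ uniform states. With probability at least $2^{-d\Delta-1}$, the first three are distinct and the last $\Delta$ repeat the first. Theorem 4.1 then shows that $Z$ is not $k$-identifying. A failure probability of $e^{-cD_k}$ therefore requires $\Delta=\Omega(d^{k-1})$.
- **The original task distribution is covered.** If every degree has positive probability and $n\to\infty$, part (ii) with $k=1$ and $L=2$ needs only $d+O(1)$ states. For odd $k\ge3$, part (i) gives recovery up to signs and order without linear tasks.

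### 4.3. Impact of Adversarial Supports

Without smoothness, even a training set containing most states can fail.

**Theorem 4.5 (Worst-case supports).** *Let $d\ge5$ and let $Z$ consist of distinct states.*

*(i) If fewer than $4^{-k}2^d$ states are missing, then $Z$ is $k$-identifying. For $2\le k\le d-2$, some $Z$ missing fewer than $2^{-k}2^d$ states is not.*

*(ii) Draw the task degrees independently with probabilities $p_1,\dots,p_d>0$, and let $n\to\infty$. If at most $d$ states are missing, every minimizer eventually learns the world model up to signed permutations. There is a $Z$ missing $d+1$ states such that, whenever $p_d>1-1/(d-1)$, eventually no minimizer is even an affine function of the latents.*

Thus the theorem of Zhang et al., which allows every positive vector $p$, tolerates exactly $d$ adversarial omissions.

## 5. Algorithmic Implications

**More tasks cannot replace more inputs.** Theorems 4.1 and 4.2 hold however large $n$ is. On the other hand, $D_k$ inputs are already needed to determine one task when the latents are given. Discovering the latents costs only a further $O(1/d)$ fraction, independently of $m$ and $\psi$.

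**Simple encoders generalize.** For arbitrary $\psi$, nothing can be inferred about unseen inputs. If $\psi^{-1}$ has low degree, the encoder cost carries recovery beyond the training set.

**Corollary 5.1.** *In Theorem 4.4(i), let $k$ be odd and let the states be identically distributed. Fix $\psi$, and suppose that each latent is a polynomial of degree at most $r$ in $x$. Extend each coordinate of a minimizer by a polynomial of least degree. For a fresh state $z$, the probability that $\Phi(\psi(z))=T(z)$, with the same signed permutation $T$ as on the training set, is at least*
$$1-e^{-cD_k}-\frac{1}{N+1}\sum_{i\le r}\binom mi .$$

## 6. Limitations and Future Work

(i) At constant confidence and for $k\ge2$, we do not locate the threshold within the window of width $O(d^{k-1})$. It may be exactly $D_k+1$. (ii) The degree and the noise rate are fixed, and our constants depend poorly on them. (iii) Like the original theorem, our results concern exact labels, representations of width $d$, and global minimizers. We give no efficient algorithm.

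## A. Related Work

**Latent variable recovery.** The model and objective are due to Zhang et al. (2025). Task sparsity is another route to identifiability, for linear heads (Lachapelle et al., 2023) and for nonlinear heads on Boolean latents (Park et al., 2026). The latter work also assumes full support. Klindt et al. (2026) prove identifiability for Gaussian latents. We know of no earlier sharp threshold for the number of observed states in the Boolean model.

**Spans of random sign vectors.** Odlyzko (1988) showed that the span of $N-O(N/\log N)$ random vectors in $\{\pm1\}^N$ typically contains no sign vectors except these and their negatives. Kahn et al. (1995) reached $N-O(1)$ vectors. See Xie (2026) for recent work on the linear case. This is essentially Theorem 4.3 for $k=1$ and uniform states, and we claim no novelty in that case.

**Random tensors.** Consider the matrix with rows $(\chi_S(z^a))_{|S|\le k}$. For uniform states, Abbe et al. (2015) proved that $(1-o(1))D_k$ rows are typically independent, and Luh (2026) reached exactly $D_k$. Anari et al. (2018) studied the independence of tensors under bit-flip smoothing. Our Lemma C.7 is a smoothed version of Luh's theorem and serves only as a tool. Baldi and Vershynin (2019) extended Odlyzko's theorem in a different direction, by excluding further monomial vectors from the *row* span. Theorem 4.3(b) classifies all sign vectors in the *column* span.

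**Techniques.** The row replacement in Lemma C.5 follows Kahn et al. (1995) and Tao and Vu (2007). Their comparison of distributions uses a product formula for the characteristic function of a linear form. Lemma C.4 replaces that step by random restrictions, which work in every degree. It uses a monotonicity argument of Bollobás and Thomason (1987). Its hypothesis on disjoint monomials is familiar from polynomial anti-concentration (Razborov and Viola, 2013; Meka et al., 2016).

Lemma C.2 is a weighted form of the footprint bound (Geil and Høholdt, 2000). Lemma 2.3 reduces to the classical automorphism groups of cubes and folded cubes (Brouwer et al., 1989). A similar parity dichotomy appears in Miller and Perkel (1994), and Zhang et al. exhibit $\tau_1$ for $d=3$.

## B. Preliminaries on Boolean Function Analysis

For $\mu=\nu_{w,\eta}$, let $\phi_i$ be $z_i$ normalized to mean zero and variance one. The products $\phi_S=\prod_{i\in S}\phi_i$ form an orthonormal basis of $L^2(\mu)$, and those with $|S|\le k$ span $\mathcal F_k$. We use hypercontractivity in the following form (O'Donnell, 2014, Theorem 10.21):
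$$\mathbb E_\mu f^4\le(9/\eta)^k(\mathbb E_\mu f^2)^2\qquad(f\in\mathcal F_k).\tag{1}$$

A product law in which each bit takes each value with probability at least $\theta$ is $\theta$-smooth. Hence $\eta$-smooth laws are $\theta$-smooth for $\theta\le\eta$.

We write $Q(z,R)$ for the subcube of points that agree with $z$ outside $R$. We call $f\in\mathcal F_k$ *$s$-spread* if $s$ pairwise disjoint sets $S$ of size $k$ have a nonzero coefficient of $\chi_S$ in $f$. Finally, set
$$\rho_\eta(f)=\max_{w\in\mathcal Z,\ b\in\{-1,0,1\}}\nu_{w,\eta}(f=b).$$
Every $\eta$-smooth law gives each of these three level sets mass at most $\rho_\eta(f)$.

## C. Proofs

The positive constant $c$ depends only on $k$ and $\eta$ and may decrease from line to line. Lemmas C.5–C.7 assume that $d$ is large.

### C.1. Technical Lemmas

**Lemma C.1.** *(i) Almost surely, for every $Y\in\mathcal Z^N$, a task of degree $j$ has head degree*
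$$\delta_j(Y):=\min\{i:V_j(Z)\subseteq V_i(Y)\}.$$
*(ii) Every representation has encoder cost at most $d\log_2N$.*

*Proof.* (i) If $V_j(Z)\not\subseteq V_i(Y)$, the tasks with $h(Z)\in V_i(Y)$ form a proper subspace of $\mathcal F_j$, which has probability zero. There are finitely many spaces $V_i(Y)$.

(ii) This argument is from Zhang et al. If $|S|>\log_2N$, some sign pattern on $S$ is absent from $X$. Its indicator vanishes on $X$, which expresses $\chi_S(X)$ through monomials of lower degree. Repeating this reduces any polynomial to degree at most $\log_2N$. ∎

**Lemma C.2 (Common zeros).** *Let $r\ge1$, let $W\subseteq\mathcal F_r$ be a nonzero subspace, and let $A$ be its set of common zeros. Every $\theta$-smooth law $\mu$ satisfies*
$$\mu(A)\le(1-\theta^r)^{\lceil\dim W/(rD_{r-1})\rceil}.$$

*Proof.* It suffices to treat $\mu=\nu_{w,\theta}$. Use the variables $\xi_i=(1-w_iz_i)/2\in\{0,1\}$, and identify a point with the set $\{i:\xi_i=1\}$. Since $\theta\le1/2$, a point has no more mass than any of its subsets.

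Order the monomials $\xi^S$ by the weight $\sum_{i\in S}2^i$. The nonzero elements of $W$ have $\dim W$ distinct leading sets, each of size at most $r$. If one is empty, then $1\in W$ and $A=\emptyset$. Otherwise take a maximal disjoint family $U_1,\dots,U_q$ of leading sets. Every leading set meets their union, and each index lies in at most $D_{r-1}$ sets of size at most $r$. Hence $\dim W\le qrD_{r-1}$.

Suppose $S\supseteq U_i$. Multiply an element of $W$ with leading set $U_i$ by $\xi^{S\setminus U_i}$, and use $\xi_j^2=\xi_j$. This expresses $\xi^S$ on $A$ through monomials of smaller weight. So the monomials indexed by $\mathcal S=\{S:S\text{ contains no }U_i\}$ span all functions on $A$.

Their evaluation matrix thus has a nonsingular $|A|\times|A|$ submatrix. A nonzero term of its determinant gives an injection $\sigma:A\to\mathcal S$ with $\sigma(a)\subseteq a$. Therefore
$$\mu(A)\le\mu(\mathcal S)=\prod_{i=1}^q(1-\theta^{|U_i|})\le(1-\theta^r)^q.\qquad∎$$

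The next lemma says that the zeros of a real polynomial cannot be distributed evenly among subcubes.

**Lemma C.3.** *Let $\mu=\nu_{w,\eta}$ on a cube of any dimension, and let $A$ be the zero set of a nonzero $f$ of degree at most $k$. Draw $z\sim\mu$ and an independent uniform set $R$ of coordinates. With $\beta=(\eta/36)^k$,*
$$\mathbb E\big[\mu(A\mid Q(z,R))^2\big]\ge(1+\beta)\mu(A)^2.$$

*Proof.* Write $\mathbf 1_A=\sum_S\alpha_S\phi_S$, so that $\alpha_\emptyset=\mu(A)$. Then $\mu(A\mid Q(z,R))=\sum_{S\cap R=\emptyset}\alpha_S\phi_S(z)$, and the left side equals $\sum_S2^{-|S|}\alpha_S^2$. Since $f^2$ vanishes on $A$,
$$0=\mathbb E[\mathbf 1_Af^2]=\mu(A)\,\mathbb Ef^2+\sum_{1\le|S|\le2k}\alpha_S\,\mathbb E[f^2\phi_S].$$
Cauchy–Schwarz, Parseval's identity and (1) give
$$\sum_{1\le|S|\le2k}\alpha_S^2\ge\mu(A)^2\frac{(\mathbb Ef^2)^2}{\mathbb Ef^4}\ge(\eta/9)^k\mu(A)^2.$$
Each of these terms has weight $2^{-|S|}\ge4^{-k}$. ∎

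**Lemma C.4 (Swapping lemma for polynomials).** *For all $k$, $\eta$ and $K>1$ there are $\theta\in(0,\eta]$ and $s$, independent of $d$, such that every $s$-spread $f\in\mathcal F_k$ satisfies*
$$\rho_\theta(f)\ge K\rho_\eta(f).$$

*Proof.* Choose an integer $J$ with $(1+\beta/2)^J\ge K$. Set $\theta=2^{-J}\eta$, and choose $s$ with $(1-2^{-Jk})^s\le1/(4K^2)$. Let $\mu=\nu_{w,\eta}$ and $A=\{f=b\}$ attain $\rho=\rho_\eta(f)$. We may assume $\rho>0$.

Let $R_0=[d]$, and let $R_{j+1}$ be a uniform subset of $R_j$. Draw $z\sim\mu$ independently, and put
$$Q_j=Q(z,R_j),\qquad E_j=\mathbb E[\mu(A\mid Q_j)^2],\qquad\pi_j=\Pr[Q_j\subseteq A].$$

For fixed $z$, let $\mu_{z,j}$ be the law obtained by drawing $R_j$ and resampling those coordinates from $\mu$. This is a product law in which each bit takes each value with probability at least $2^{-j}\eta$. Thus $\mu_{z,j}(A)\le\rho_\theta(f)$ for $j\le J$. Given $Q_j$, the point $z$ has law $\mu(\cdot\mid Q_j)$, so
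$$E_j=\mathbb E[\mathbf 1_A(z)\,\mu(A\mid Q_j)]=\mathbb E[\mathbf 1_A(z)\,\mu_{z,j}(A)]\le\rho\,\rho_\theta(f).\tag{2}$$

Whenever $Q_j\not\subseteq A$, Lemma C.3 applies to the restriction of $f-b$ to $Q_j$. Hence
$$E_{j+1}\ge E_j+\beta(E_j-\pi_j).\tag{3}$$
Since $\pi_j\le E_j$, we have $E_j\ge E_0=\rho^2$ for all $j$.

*Case 1: $\pi_j\le E_j/2$ for all $j<J$.* Then (3) gives $E_J\ge K\rho^2$, and (2) proves the claim.

*Case 2: $\pi_j>E_j/2\ge\rho^2/2$ for some $j<J$.* The event $Q_j\subseteq A$ forces $z\in A$. So some fixed $z$ satisfies
$$q:=\Pr_{R_j}[Q(z,R_j)\subseteq A]\ge\rho/2.$$
If $R_j$ contains one of the $s$ disjoint sets, the restriction of $f$ keeps that coefficient of degree $k$ and is not constant. Hence $q\le(1-2^{-Jk})^s\le1/(4K^2)$.

Let $R,R'$ be independent copies of $R_{j+1}$. Their union contains each coordinate independently with probability at most $2^{-j}$. The property $Q(z,R)\subseteq A$ is preserved when $R$ shrinks. Therefore
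$$q\le\Pr[Q(z,R\cup R')\subseteq A]\le\Pr[Q(z,R)\subseteq A]^2\le\mu_{z,j+1}(A)^2.$$
It follows that $\rho_\theta(f)\ge\sqrt q=q/\sqrt q\ge(\rho/2)(2K)=K\rho$. ∎

From now on, $D=D_k$ and $K=2^{19}$, and $\theta,s$ are given by Lemma C.4. Set $\gamma=\theta^k/(8k^2)$. For large $d$ we have $D/D_{k-1}\ge d/(2k)$. Lemma C.2 then gives, for every $\theta$-smooth $\mu$ and every subspace $W\subseteq\mathcal F_k$,
$$\dim W\ge D/4\quad\Longrightarrow\quad\mu(\text{common zeros of }W)\le e^{-\gamma d}.\tag{4}$$
Call $f$ *light* if $\rho_\eta(f)<e^{-\gamma d}$. Call it *heavy* if it is $s$-spread and not light.

**Lemma C.5.** *Fix an affine subspace $\mathcal E\subseteq\mathcal F_k$ of dimension $M\ge3D/4$ and a vector $v\in\{-1,0,1\}^M$. Let $z^1,\dots,z^M$ be an $\eta$-smooth training set. The probability that the equations $f(z^a)=v_a$ have a unique solution in $\mathcal E$, and that this solution is heavy, is at most $64^{-D}$.*

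*Proof.* Let $\mathcal E_0$ be the direction space of $\mathcal E$, and let $\mathrm{ev}_u\in\mathcal E_0^*$ be evaluation at $u$. Let $G_f$ be the event that $f$ is the unique solution. Only finitely many $f$ can occur. On $G_f$, the functionals $\mathrm{ev}_{z^a}$ form a basis of $\mathcal E_0^*$.

Fix a heavy $f$ and put $\rho=\rho_\eta(f)$. By Lemma C.4, we can choose $(w,b)$ with $\nu_{w,\theta}(f=b)\ge K\rho$. Call this pair the *type* of $f$. Let $t=\lfloor D/2\rfloor$, and draw fresh independent points $u^1,\dots,u^t\sim\nu_{w,\theta}$.

The elements of $\mathcal E_0$ vanishing at $u^1,\dots,u^{i-1}$ form a space of dimension at least $D/4$. By (4), the conditional probability that $\mathrm{ev}_{u^i}$ lies in the span of its predecessors is at most $e^{-\gamma d}\le K\rho/2$. Let $H_f$ be the event that all $f(u^i)$ equal $b$ and the $\mathrm{ev}_{u^i}$ are linearly independent. Then $\Pr[H_f]\ge(K\rho/2)^t$.

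On $G_f\cap H_f$, basis exchange gives a set $I\subseteq[M]$ of size $t$ such that replacing the $z^a$, $a\in I$, by the $u^i$ again yields a basis. For this $I$, two events occur:

- $f(z^a)=v_a$ for all $a\in I$;
- $F_{f,I}$: the polynomial $f$ is the unique $g\in\mathcal E$ with $g(z^a)=v_a$ for $a\notin I$ and $g(u^i)=b$ for all $i$.

For fixed $I$ these events are independent, and the first has probability at most $\rho^t$. Since $G_f$ and $H_f$ are also independent,
$$\Pr[G_f]\,(K\rho/2)^t\le\rho^t\sum_I\Pr[F_{f,I}].$$
For a fixed type and a fixed $I$, the events $F_{f,I}$ are disjoint as $f$ varies. There are $3\cdot2^d$ types and at most $2^D$ sets $I$. Therefore
$$\sum_{f\text{ heavy}}\Pr[G_f]\le3\cdot4^D(2/K)^t\le3\cdot2^{9-7D}\le64^{-D}.\qquad∎$$

We apply this to the following equations. A *system* is a triple $(\mathcal E,I,v)$ with $I\subseteq[N]$ and $|I|=\dim\mathcal E\ge3D/4$, of one of two kinds:

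- $\mathcal E=\mathcal F_k$ and $v\in\{\pm1\}^I$;
- $\mathcal E=\chi_{S_0}+\operatorname{span}\{\chi_S:S\in\mathcal S\}\subseteq\mathcal F_k$ with $S_0\notin\mathcal S$, and $v=0$.

Its solutions are the $f\in\mathcal E$ with $f(z^a)=v_a$ for $a\in I$. They are all nonzero. If $N\le2D$, there are at most $2^N(D+1)2^D\le16^D$ systems.

**Lemma C.6.** *Let $Z$ be $\eta$-smooth with $D\le N\le2D$, and let $M=\lceil D/2\rceil$. With probability at least $1-e^{-cD}$, the following holds for every $f$ that is the unique solution of a system. If $f$ vanishes at $z^1,\dots,z^M$, or is $\pm1$-valued there without being Boolean, then $f$ is light.*

*Proof.* By Lemma C.5, with probability at least $1-4^{-D}$ no system has a heavy unique solution. It remains to exclude polynomials that are not $s$-spread.

For such a polynomial, some set $U$ of $ks$ coordinates meets all its monomials of degree $k$. It therefore lies in the space $\mathcal L_U$ spanned by $\mathcal F_{k-1}$ and the monomials of degree $k$ that meet $U$. This space has dimension $\ell\le(ks+1)D_{k-1}$.

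Fix $U$. Choose $I\subseteq[M]$ indexing a maximal independent family of the evaluations $\mathrm{ev}_{z^a}$ on $\mathcal L_U$. There are two ways to fail.

- If $|I|<\ell$, choose a nonzero $g\in\mathcal L_U$ vanishing on the states indexed by $I$, by a rule that uses only those states. Then $g$ vanishes on all $M$ states.
- If $|I|=\ell$, no nonzero element of $\mathcal L_U$ vanishes on all $M$ states. A non-Boolean $f\in\mathcal L_U$ that is $\pm1$-valued on them is determined by the states indexed by $I$ and by $\ell$ signs. Then $g=f^2-1$ is nonzero and vanishes on all $M$ states.

Fix $I$ and the signs, and condition on the states indexed by $I$. In both cases $g$ is then fixed and has degree at most $2k$. By Lemma C.2, each remaining state is a zero of $g$ with probability at most $1-\eta^{2k}$. The total failure probability is at most
$$d^{ks}(M+1)^\ell\,2^\ell(1-\eta^{2k})^{M-\ell}\le e^{-cD},$$
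because $\ell\log d=o(D)$. ∎

**Lemma C.7 (Rank).** *If $Z$ is $\eta$-smooth, then $\dim V_k(Z)=\min(N,D)$ with probability at least $1-e^{-cd}$.*

*Proof.* By adding or deleting states, assume $N=D$. Suppose the matrix $(\chi_S(z^a))$ is singular, and let row $M+1$ be the first row in the span of its predecessors. For each $M<3D/4$, this has probability at most $e^{-\gamma d}$ by (4).

For $3D/4\le M<D$, use the first $M$ rows alone to choose $M$ independent columns $\mathcal S$ and one more column $S_0$. The resulting system, with $I=[M]$, has a unique solution $f$, and $f(z^{M+1})=0$. On the event of Lemma C.6, $f$ is light. Since $f$ is independent of $z^{M+1}$, the probability that it is light and vanishes there is at most $e^{-\gamma d}$. Summing over $M$ gives the bound $De^{-\gamma d}+e^{-cD}$. ∎

The last lemma turns Boolean interpolation into identifiability.

**Lemma C.8 (Extension).** *A training set satisfying (a) and (b) of Theorem 4.3 is $k$-identifying.*

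*Proof.* Let $V_k(Z)\subseteq V_k(Y)$. By (a), both spaces have dimension $D_k$, so they are equal. For $|S|\le k$ there is thus a unique $f_S\in\mathcal F_k$ with $f_S(Z)=\chi_S(Y)$. These polynomials form a basis of $\mathcal F_k$, with $f_\emptyset=1$. By (b), they are Boolean.

For $i\in S$, consider
$$g=\tfrac12\big(1+f_{S\setminus\{i\}}+f_{\{i\}}-f_S\big)\in\mathcal F_k.$$
For signs $\alpha,\alpha'$ we have $\frac12(1+\alpha+\alpha'-\alpha\alpha')=\max(\alpha,\alpha')$. So $g$ is $\pm1$-valued on $Z$, and hence Boolean.

Now fix any $z$, and put $\alpha=f_{S\setminus\{i\}}(z)$ and $\alpha'=f_{\{i\}}(z)$. If $f_S(z)=-\alpha\alpha'$, then $g(z)=\frac12(1+\alpha)(1+\alpha')\in\{0,2\}$, which is impossible. Hence $f_S=f_{S\setminus\{i\}}f_{\{i\}}$ on the whole cube.

Let $T=(f_{\{1\}},\dots,f_{\{d\}})$. By induction $f_S=\chi_S\circ T$, so $\mathcal F_k\circ T=\mathcal F_k$. Every coordinate $z_i$ is then a function of $T(z)$, so $T$ is bijective. Thus $T\in\mathcal T_k$ and $Y=T(Z)$. ∎

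### C.2. Proof of Lemma 2.3

Multiply states coordinatewise. Let $\varepsilon_i$ have $-1$ only in position $i$, and let $\varepsilon_0=-\mathbf 1$. The orthogonal projection onto $\mathcal F_k$ has entries $2^{-d}\kappa(zz')$, where $\kappa(u)=\sum_{|S|\le k}\chi_S(u)$. Each $T\in\mathcal T_k$ acts orthogonally on functions and preserves $\mathcal F_k$, so it preserves these entries.

If $u_i=-1$, cancelling $S$ against $S\cup\{i\}$ gives
$$\kappa(u)=\sum_{|S|=k,\ i\notin S}\chi_S(u)\le\binom{d-1}k.$$
Equality requires every term to be $1$. Since $1\le k\le d-2$, this means that the other coordinates of $u$ share a value $\alpha$ with $\alpha^k=1$. Hence $T$ is an automorphism of the graph $\Gamma$ joining $z$ to each $z\varepsilon_i$. Here $1\le i\le d$ for odd $k$, and $0\le i\le d$ for even $k$.

No four distinct generators have product $\mathbf 1$, since $d\ge4$ in the even case. So distinct neighbors $z\varepsilon_i,z\varepsilon_j$ of $z$ have exactly one other common neighbor, namely $z\varepsilon_i\varepsilon_j$. By connectivity, an automorphism fixing a vertex and its neighbors is the identity. Thus $|\mathcal T_k|\le2^dd!$ for odd $k$, and $|\mathcal T_k|\le2^d(d+1)!$ for even $k$.

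The listed maps are distinct and attain these counts. They lie in $\mathcal T_k$, because $\chi_S\circ\tau_i=\chi_{S\setminus\{i\}}z_i^{|S|}$ has degree at most $k$ when $|S|\le k$ and $k$ is even. ∎

### C.3. Proof of Theorem 4.1

Let $r\le k$ be least with $D_r\ge N$. List the cube by increasing number of $-1$ entries, starting with $\mathbf 1,\varepsilon_1,\varepsilon_2$, and let $B$ be the first $N$ points. For $y\in B$, the polynomials $\prod_{i:y_i=-1}(1-z_i)/2$ have degree at most $r$. Their evaluation matrix on $B$ is unitriangular. So every ordering $Y$ of $B$ has $V_r(Y)=\mathbb R^N$. In particular $V_k(Z)\subseteq V_k(Y)$, and $\delta_j(Y)\le r$ for all $j$.

Suppose that $j\ge k$ and $\delta_j(Z)=i<r$. Then $V_{i+1}(Z)=V_i(Z)$, so $V_i(Z)$ is closed under multiplication by coordinates and equals $\mathbb R^N$. This contradicts $D_i<N$. Hence $\delta_j(Z)\ge r\ge\delta_j(Y)$.

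If every ordering of $B$ had the form $T(Z)$, every permutation of $B$ would extend to an element of $\mathcal T_k$. But exchanging $\mathbf 1$ and $\varepsilon_1$ sends the edge $\{\mathbf 1,\varepsilon_2\}$ of $\Gamma$ to a non-edge. ∎

### C.4. Proof of Theorem 4.2

Up to total variation distance $O(N^22^{-d})$, the lists $Z$ and $X$ are independent uniform samples. Let $r\le k$ be least with $D_r\ge N$, and let $d'\le d$ be least with $\sum_{i\le r}\binom{d'}i\ge N$. Since $(d'+1)^k\ge N\ge d$, we have $d'\to\infty$. Let $X'$ consist of the first $d'$ coordinates of $X$. By Lemma C.7, with probability $1-o(1)$,
$$V_k(Z)=V_r(X')=\mathbb R^N.$$

Every head degree on $Y$ then equals the least $i$ with $V_i(Y)=\mathbb R^N$, which is at least $r$. Copying $X'$ and keeping the other coordinates constant costs at most $d'+nr$. Since $n>d$, a minimizer has head degree $r$ and encoder cost at most $d'$. By the choice of $d'$, it has at least $d'$ nonconstant coordinates, each costing at least $1$. All its coordinates therefore lie in $V_1(X)$.

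The space $V_1(X)$ has dimension at most $d+1$ and is independent of each latent column $\zeta=(z^a_j)_a$. Its unit sphere has a $1/2$-net of size at most $5^{d+1}$. For each net vector $u$, Hoeffding's inequality gives
$$\Pr\big[\langle u,\zeta\rangle>2\sqrt{d+1}\,\big]\le e^{-2(d+1)}.$$
So, outside probability $d(5/e^2)^{d+1}$, every latent column has a projection onto $V_1(X)$ of squared length at most $16(d+1)$. Every affine probe of a minimizer lies in $V_1(X)$, and $\|\zeta\|^2=N$. ∎

### C.5. Proof of Theorem 4.3

Set $C=16/\gamma$. Adding states preserves (a) and (b), so assume $N=D+\Delta$ with $\Delta=\lceil Cd^{k-1}\rceil\le D$. Let $r$ be the rank of the $N\times D$ matrix $(\chi_S(z^a))$.

If $r<3D/4$, some set of fewer than $3D/4$ rows spans all the others. By (4), this has probability at most $2^Ne^{-\gamma dD/4}\le e^{-D}$.

If $3D/4\le r<D$, choose a nonsingular $r\times r$ submatrix and one more column. They define a system of the second kind, whose unique solution vanishes on all of $Z$.

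If $r=D$ and (b) fails for $f$, choose $D$ independent rows. Then $f$ is the unique solution of a system of the first kind.

In both of the last two cases, on the event of Lemma C.6, some system has a unique solution that is light and takes values in $\{-1,0,1\}$ on all of $Z$. For a fixed system, the solution depends only on the states indexed by $I$, and at least $\Delta$ independent states remain. Since $D\le2d^k$, the probability that this happens for some system is at most
$$16^D(3e^{-\gamma d})^\Delta\le16^De^{-8d^k}\le e^{-D}.$$
Adding the three failure probabilities proves the theorem. ∎

### C.6. Proof of Theorem 4.4

*Proof of (i).* On the event of Theorem 4.3, Lemma C.8 shows that $Z$ is $k$-identifying. If $Y$ is not of the form $T(Z)$ with $T\in\mathcal T_k$, then $\delta_k(Y)\ge k+1$, whereas $\delta_k(Z)\le k$. By Lemma C.1, the head degrees of $Y$ exceed those of $Z$ by more than $d\log_2N$ in total. This outweighs the encoder cost of $Z$, so $Y$ is not a minimizer.

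*Proof of (ii).* It suffices to show that $\delta_j(Z)\le\delta_j(Y)$ for every $Y$ and every task degree $j$. By Lemma C.7, with probability at least $1-e^{-c'd}$ we have $\dim V_j(Z)=\min(N,D_j)$ for all $j\le L$. If $N\le D_L$, the same then holds for all $j$.

Suppose $\delta_j(Y)=i<j$. Then $\min(N,D_j)\le D_i<D_j$, so $N\le D_i$. Hence $V_i(Z)=\mathbb R^N$ and $\delta_j(Z)\le i$. If instead $\delta_j(Y)\ge j$, the inequality is immediate. ∎

### C.7. Proof of Theorem 4.5

*Proof of (i).* By Lemma C.2 with $\theta=1/2$, a nonzero polynomial of degree at most $2k$ is nonzero on at least $4^{-k}2^d$ states. Applying this to $f$ and to $f^2-1$ gives (a) and (b), so Lemma C.8 applies.

For the example, let $Q=\{z:z_1=\dots=z_k=-1\}$. Let $Z$ consist of the complement of $Q$ and one point of $Q$. Obtain $Y$ by moving that point elsewhere in $Q$. The indicator of $Q$ has degree $k$, so both $V_k(Z)$ and $V_k(Y)$ contain the unit vector of that sample. Hence they are equal. By Lemma 2.3, elements of $\mathcal T_k$ are affine over $\mathbb F_2$. One that fixes more than half of the cube is the identity, so $Y$ is not of the form $T(Z)$.

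*Proof of (ii).* Suppose $q\le d$ states are missing. We claim that $\delta_j(Y)\ge\delta_j(Z)$ for all $j$ and $Y$. For $q=0$ this follows from $\dim V_j(Z)=D_j$, so let $q\ge1$.

- For $j=1$, we have $\dim V_1(Z)>1=D_0$, so $\delta_1(Y)\ge1$.
- For $2\le j\le d-2$, we have $\dim V_j(Z)\ge D_j-d>D_{j-1}$, so $\delta_j(Y)\ge j$.
- For $j\ge d-1$, the indicator of a missing state can be used to cancel the top monomial. So $V_{d-1}(Z)=\mathbb R^N$, with $N\ge2^d-d>D_{d-2}$. Hence $\delta_j(Y)\ge d-1\ge\delta_j(Z)$.

Since $d<2^d/4$, part (i) shows that $Z$ is $1$-identifying. As in Section C.6, every minimizer is a signed permutation of the latents once more than $d^2$ tasks have degree $1$.

Now remove $d+1$ states with $z_1=1$, so that $N=D_{d-2}$. The representation in Section C.3 has realization degree at most $d^2+n(d-2)$. If $Y$ is affine in the latents, then $V_j(Y)\subseteq V_j(Z)$ for all $j$. The training set contains the subcube $\{z_1=-1\}$, on which $z_2\cdots z_d$ has degree $d-1$. Hence $\delta_d(Y)\ge d-1$. By the law of large numbers, the cost of $Y$ per task is asymptotically at least $p_d(d-1)>d-2$. So eventually $Y$ is not a minimizer. ∎

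### C.8. Proof of Corollary 5.1

On the event of Theorem 4.4(i), each coordinate of $\Phi$ agrees on $X$ with a signed latent. Both are represented by polynomials of degree at most $r$. They therefore agree at the fresh input whenever its vector of monomials of degree at most $r$ lies in the span of the training vectors. Among these $N+1$ exchangeable vectors, at most $\sum_{i\le r}\binom mi$ lie outside the span of the others. The bound follows. ∎
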